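# Optimal Information Leakage of Best-Arm Identification in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner has $T$ pulls to find the best of $K$ arms in $\mathbb R^d$, and an observer sees her pulls but not her rewards. Minimax-optimal algorithms err with probability about $\exp(-T/(rH))$, where $H$ is the hardness of the instance and $r\asymp\log d$, but their pulls expose the leading arms. Non-adaptive sampling exposes nothing, but has $r\asymp d$. We determine the whole trade-off between these extremes, up to absolute constants. If the pulls may carry $b$ bits about the instance, the optimal ratio is
$$r\asymp \log d+\frac{d}{1+b/\kappa},\qquad \kappa=\min\{d,\log(2K/d)\},$$
for all $K\ge d\ge2$ and $b\ge0$. Hiding only the identity of the best arm is just as costly if the guarantee must hold for every prior under which that arm is uniformly distributed. Keeping the observer's chance of guessing it at most $1/L$ gives the same formula with $b=\log(K/L)$. When the learner knows the prior, the optimal ratio drops to $\Theta(L\log(2d/L))$.

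## 1 Introduction

An adaptive experiment saves samples by moving effort toward the options that look best. Its allocation is therefore a record of what the experimenter has learned, and the allocation is often public even when the outcomes are not.

For example, a retailer who tests product variants can keep its sales figures secret, but a competitor can see which variants stay on display. In an adaptive clinical trial, interim results are sealed, but site staff see how the treatment assignments change. In both cases we would like to know how much of the gain from adaptivity survives a limit on what the allocation reveals.

We study this question for fixed-budget best-arm identification in linear bandits, where it was raised by Cohen and Günlü [6]. We call a learner *$r$-accurate* if her error exponent is at least $1/(rH)$ on every instance, with $H$ the usual hardness measure. In the standard model, only the two ends of the trade-off were understood. The optimal ratio is $r\asymp\log d$ with no secrecy requirement [3, 20], and $r\asymp d$ under the strongest one [6].

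We give matching upper and lower bounds for three intermediate requirements. Throughout, $\kappa=\min\{d,\log(2K/d)\}$, and a prior is *balanced* if it makes every arm equally likely to be best.

| Requirement | Optimal ratio $r$ |
|---|---|
| The pulls leak at most $b$ bits about the instance | $\Theta\big(\log d+\frac{d}{1+b/\kappa}\big)$ |
| The best arm is guessed with probability at most $1/L$, under every balanced prior ($2\le L\le K$) | $\Theta\big(\log d+\frac{d}{1+\log(K/L)/\kappa}\big)$ |
| The same, under one balanced prior known to the learner ($2\le L\le d/2$) | $\Theta\big(L\log(2d/L)\big)$ |

By the first row, improving on non-adaptive sampling by a large factor $s\lesssim d/\log d$ costs $\Theta(s\kappa)$ bits. By the second, an ordinary $K$-armed bandit has ratio $\Theta(K/\log K)$ even when the observer only has to be wrong half of the time.

Technically, the lower bounds rest on showing that the realized design of an accurate learner must measure all the close contenders well, in a suitable sense. We construct arm sets in which any small set of arms can be the contenders, while a single design serves only an exponentially small fraction of these sets. For the upper bounds, we run elimination with designs drawn from short fixed menus. When the prior is known, we instead hide the real run among simulated runs with suitably correlated best arms.

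**Related work.** The closest work is that of Cohen and Günlü [6], who measure secrecy by the size of the observer's list of suspects. They report ratio $O(\log^2 d)$ in a model where one pull may be a sum of many arms, still with unit noise. For the standard model, they use an observer who thresholds pull counts to show that $d$ suspects force an exponent $O(\Delta_2^2/d)$, where $\Delta_2$ is the smallest positive gap. We stay in the standard model and treat intermediate levels of secrecy, measured by mutual information and by guessing probability. Huang et al. [10] show that the sampling profile of a near-minimax *regret* algorithm carries a linear number of bits about the instance. Differentially private identification [5] protects individual rewards, and covert identification [4] hides the existence of the experiment.

Our guessing criterion comes from private sequential learning [17, 18, 19], and we use two techniques from that literature. The first pairs a local information bound with an observer who samples among heavily queried candidates. It is due to Xu [18], and Tang, Ho and Liu [16] combine it with minimax testing arguments. The second replicates a non-secure routine [16, 17].

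From the bandit literature we use sequential halving [12] with optimal designs [13, 20], the pathwise change of measure of Lai and Robbins [15], and the flipped instances of Carpentier and Locatelli [3]. Comparing learners by a ratio of exponents follows [7, 14].

## 2 Problem Formulation

An arm set consists of $K\ge d\ge2$ distinct vectors $a_1,\dots,a_K\in\mathbb R^d$. An *instance* is a vector $\theta\in\mathbb R^d$ for which a unique arm $i^*(\theta)$ maximizes $\langle a_i,\theta\rangle$. Sort the gaps to the best mean as $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$. The hardness of $\theta$ [1, 20] is
$$H(\theta)=\max_{2\le j\le d} j/\Delta_j^2 .$$

At times $t=1,\dots,T$, the learner pulls an arm $X_t$ and receives $Y_t=\langle X_t,\theta\rangle+\xi_t$, where the $\xi_t$ are independent standard Gaussians. She then outputs an index $\hat\imath$. A *learner* specifies such a procedure, possibly randomized, for every sufficiently large budget $T$. An *observer* knows the procedure and the prior on $\theta$, and sees only $X^T=(X_1,\dots,X_T)$.

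We write $\log$ for the base-2 logarithm. The letters $c,C$ denote positive absolute constants, as do the constants hidden in asymptotic notation in $K,d,b,L$.

**Objective.** The learner wants a large error exponent on every instance, subject to a limit on what $X^T$ reveals.

**Definition 1 ($r$-accurate).** A learner is $r$-accurate if, for every instance $\theta$, as $T\to\infty$,
$$\mathbb P_\theta(\hat\imath\ne i^*(\theta))\le\exp\Big(-\frac{T}{rH(\theta)}+o(T)\Big).$$

**Definition 2 (Leakage).** A learner leaks at most $b$ bits if $I(\theta;X^T)\le b$ for every prior and every budget.

**Definition 3 ($L$-secure).** Let $L\ge2$ be an integer. A learner is $L$-secure under a prior if, for every budget, no observer guesses $i^*(\theta)$ with probability greater than $1/L$. She is *universally* $L$-secure if this holds under every balanced prior.

**Definition 4 (Optimal ratios).** For an arm set, take the infimum of $r$ over the $r$-accurate learners that leak at most $b$ bits. Let $r_{\rm leak}(K,d,b)$ be the supremum of this value over sets of $K$ arms in $\mathbb R^d$. Define $r_{\rm univ}(K,d,L)$ in the same way for universally $L$-secure learners. Define $r_{\rm known}(d,L)$ in the same way for learners that are $L$-secure under a given balanced prior, with the supremum taken over $K$, the arm set and the prior.

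### 2.1 Problem Classes

**Linear bandits.** We place no restriction on the geometry or the number of arms. Note that $1\le\kappa\le d$.

**Multi-armed bandits.** The standard basis $e_1,\dots,e_d$ gives the ordinary $d$-armed bandit. A learner for it can be run on any $d$ arms in $\mathbb R^d$ by ignoring their geometry, and she keeps her accuracy, leakage and universal security. Hence $r_{\rm leak}(d,d,b)$ and $r_{\rm univ}(d,d,L)$ are exactly the optimal ratios of the ordinary bandit.

## 3 Lower Bounds on Information Leakage

We first describe a general way to turn accuracy into leakage, and then apply it to two families of instances. The lemmas are proved in Appendix A and the theorems in Appendix B.

### 3.1 A general framework for lower bounds

**What accuracy forces.** The observer can compute the realized design matrix
$$V=\frac1T\sum_{t=1}^T X_tX_t^\top .$$
This matrix must be large in every direction that leads to an easy instance with a different answer.

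**Lemma 1.** *Fix an $r$-accurate learner and an instance $\theta$. Let $\mathcal U$ be a bounded set such that, for each $u\in\mathcal U$, the vector $\theta+u$ is an instance with $i^*(\theta+u)\ne i^*(\theta)$ and $H(\theta+u)\le h$. Then, for every $\epsilon>0$,*
$$\mathbb P_\theta\Big(u^\top Vu\ge\frac{2}{rh}-\epsilon\ \text{ for all }u\in\mathcal U\Big)\to1 .$$

**The observer's estimate.** Lemma 1 lets the observer test whether a candidate instance is compatible with the pulls. He then guesses uniformly among the candidates that pass. This simple rule is enough for all our results.

**Lemma 2.** *Fix a learner, a finite set $\mathcal J$, and instances $\theta_{z,J}$ with best arm $z$, for $z\in[K]$ and $J\in\mathcal J$. Suppose that a notion of compatibility between pairs $(z,J)$ and pull sequences satisfies two conditions.*

1. *Under each $\theta_{z,J}$, the pair $(z,J)$ is compatible with $X^T$ with probability tending to one.*
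2. *For every $z$ and every pull sequence, $(z,J)$ is compatible for at most a $2^{-b-2}$ fraction of the $J\in\mathcal J$.*

*Then the learner leaks more than $b$ bits. If $b=\log(K/L)$, she is also not universally $L$-secure.*

### 3.2 Deriving the lower bounds

**Ranked instances.** For a bijection $\rho:[d]\to[d]$, which we call a ranking, let $\theta^\rho_i=10d-\rho(i)$. The next lemma is a pathwise version of the argument in [3].

**Lemma 3.** *Let the arms be $e_1,\dots,e_d$ together with $K-d$ distinct vectors $te_1$, $0<t\le1/2$. For an $r$-accurate learner, with probability tending to one under $\theta^\rho$,*
$$V_{ii}\ge\frac1{7r\rho(i)}\quad\text{for all }i\in[d].$$
*In particular, $r\ge(\ln d)/7$.*

**Instances with hidden contenders.** In our main construction, $J$ lists $s$ arms that are nearly as good as the best arm $z$.

**Lemma 4.** *There are absolute constants $c_0,d_0>0$ such that, for all $K\ge d\ge d_0$, some set of $K$ arms in $\mathbb R^d$ has the following property. For every integer $2\le s\le c_0d$, there are instances $\theta_{z,J}$ with best arm $z$, indexed by $z\in[K]$ and $J\in[K]^s$, and a notion of compatibility, such that:*

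*(a) every $r$-accurate learner with $rs\le c_0d$ satisfies condition 1 of Lemma 2;*

*(b) for every $z$ and every pull sequence, at most a $2^{-c_0\kappa s}$ fraction of the $J$ are compatible.*

Half of the coordinates of each arm lie on the moment curve, which allows any $s$ arms to be the contenders. The other half form a random unit vector, which prevents one design from measuring many arms well.

**Theorem 1 (Leakage and universal security).** *For all $K\ge d\ge2$, $b\ge0$ and $2\le L\le K$,*
$$r_{\rm leak}(K,d,b)\ge c\Big(\log d+\frac d{1+b/\kappa}\Big),\qquad r_{\rm univ}(K,d,L)\ge c\Big(\log d+\frac d{1+\log(K/L)/\kappa}\Big).$$

**Theorem 2 (Known prior).** *For $2\le L\le d/2$, we have $r_{\rm known}(d,L)\ge cL\log(2d/L)$. The bound already holds for the ordinary $d$-armed bandit.*

Together with the upper bounds of Section 4, these results have several consequences.

First, they give the information cost of minimax optimality. For large $d$, the leakage that is necessary and sufficient for ratio $C\log d$ is $\Theta(d\kappa/\log d)$ bits. This is $\Theta(d/\log d)$ when $K=d$, $\Theta(d)$ when $K=d^2$, and $\Theta(d^2/\log d)$ when $K\ge2^d$.

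Second, universal security can remove the entire benefit of adaptivity. For $d^2\le K\le2^d$, the optimal ratio is $\Theta(d)$ already at $L=2$. A learner who knows the prior achieves $O(\log d)$ at the same security level.

Finally, the lower bounds do not depend on large rewards. The proofs are unchanged if all instances and perturbations are multiplied by a small common factor. They also apply when the learner may pull any point of the convex hull of $\{\pm a_i\}$.

## 4 Optimal Low-Leakage Strategies

A *design* is a probability distribution $\lambda$ on the arms. Write
$$V(\lambda)=\sum_a\lambda_a\,aa^\top,\qquad \sigma_\lambda(x)=\sup\{\langle x,u\rangle:u^\top V(\lambda)u\le1\}.$$
Thus $\sigma_\lambda(x)^2$ is the normalized least-squares variance for estimating $\langle x,\theta\rangle$. It is infinite when $x$ is outside the range of $V(\lambda)$.

Sequential halving reveals its surviving arms because it tailors each design to them. We instead choose each design from a menu fixed in advance.

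**Lemma 5.** *For every arm set and all integers $k,\ell\ge1$, there is a menu of at most $2^{5k\ell\kappa}$ designs with the following property. For every set $S$ of $k$ arms, some $\lambda$ on the menu satisfies*
$$\max_{a\in S}\sigma_\lambda(a)^2\le4\,(k+d\,4^{-\ell}).$$

Algorithm 1 starts with a non-adaptive round that leaves about $b/\kappa$ arms. It then halves them, using the menu of resolution $\ell$ in round $\ell$. The number of survivors falls geometrically, while the cost in bits per survivor grows only linearly. The total leakage is therefore of the same order as that of the first adaptive round.

**Theorem 3.** *For every arm set, $b\ge0$ and $T\ge16d^3$, Algorithm 1 has at most $2^b$ possible pull sequences. On every instance,*
$$\mathbb P_\theta(\hat\imath\ne i^*)\le K\log d\cdot e^{-T/(rH(\theta))},\qquad r=C\Big(\log d+\frac d{1+b/\kappa}\Big).$$
*It leaks at most $b$ bits, and for $b=\log(K/L)$ it is universally $L$-secure.*

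A learner who knows the prior can simulate runs on fictitious instances and hide the real run among them. Independent decoys have a weakness: several may share a best arm, and the observer gains by guessing the most repeated one. Algorithm 2 removes this advantage by drawing the best arms of the decoys as a uniformly random *multiset*. Equivalently, it uses geometric dummy counts, as in the geometric mechanism [9], conditioned on their total.

**Theorem 4.** *For every arm set, balanced prior, $2\le L\le d/2$ and $T\ge16d^3$, Algorithm 2 is $L$-secure under that prior. On every instance, whether or not it lies in the support of the prior,*
$$\mathbb P_\theta(\hat\imath\ne i^*)\le K\log d\cdot\exp\Big(-\frac T{256\,L\log(d/L)\,H(\theta)}\Big).$$

Both algorithms are stated in Appendix B.

**Remark 1.** Theorem 1 assumes only a bound on mutual information, whereas Theorem 3 bounds the number of pull sequences. The same trade-off therefore holds for every leakage measure between these two, including maximal leakage [11].

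## 5 Discussions and Future Directions

We have determined, up to absolute constants, the cost in error exponent of three kinds of secrecy in best-arm identification. The bounds are worst-case over arm sets, and the trade-off for a given arm set may be more favorable. The lower bounds concern exponents as $T\to\infty$, so they do not address constant error probability. They also do not cover the unnormalized sums of arms allowed in [6], which increase the signal in a pull.

## Broader Impact

Our results indicate that sealing the outcomes of an adaptive experiment does not by itself keep its conclusion confidential. The algorithms show how to limit the exposure. The compatibility tests in the lower bounds could be used to audit a published allocation, and also to exploit one.

## A Missing Proofs

### A.1 Proof of Lemma 1

Since $\|V\|\le\max_i\|a_i\|^2$, the maps $u\mapsto u^\top Vu$ are uniformly Lipschitz on $\mathcal U$. By passing to a finite net of $\mathcal U$ and shrinking $\epsilon$, it suffices to treat a single $u$.

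The log-likelihood ratio of the learner's history is
$$\ln\frac{d\mathbb P_\theta}{d\mathbb P_{\theta+u}}=\frac T2u^\top Vu-M_T,\qquad M_T=\sum_{t=1}^T\langle X_t,u\rangle\big(Y_t-\langle X_t,\theta\rangle\big).$$
Under $\mathbb P_\theta$, the sum $M_T$ is a martingale with second moment $O(T)$. Hence the event
$$G=\{\hat\imath=i^*(\theta),\ |M_T|\le T^{2/3}\}$$
has probability tending to one.

Let $E=G\cap\{u^\top Vu<2/(rh)-\epsilon\}$. On $E$, the learner's answer is wrong for $\theta+u$. Accuracy at $\theta+u$ gives
$$\mathbb P_\theta(E)\le e^{T/(rh)-\epsilon T/2+T^{2/3}}\,\mathbb P_{\theta+u}(E)\le e^{-\epsilon T/2+o(T)}\to0.\qquad\square$$

### A.2 Proof of Lemma 2

For the first claim, fix $z$, draw $J$ uniformly, and let $\theta=\theta_{z,J}$. Then $I(\theta;X^T)=I(J;X^T)$. Compatibility has probability $1-o(1)$ under the joint law of $(J,X^T)$, and at most $2^{-b-2}$ under the product of the marginals. Data processing for relative entropy gives
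$$I(J;X^T)\ge(1-o(1))(b+2)-1,$$
which exceeds $b$ for large $T$.

For the second claim we use random coding. Draw $J_1,\dots,J_K$ independently and uniformly from $\mathcal J$. For each outcome, the uniform prior on $\theta_{1,J_1},\dots,\theta_{K,J_K}$ is balanced. The observer guesses uniformly among the $z'$ for which $(z',J_{z'})$ is compatible with $X^T$, and arbitrarily if there is none.

Condition on the true index $z$, on $J_z$, and on $X^T$. The learner was fixed before the prior was drawn, so the other $J_{z'}$ are still uniform. The number $N$ of compatible indices $z'\ne z$ therefore has conditional mean at most $K2^{-b-2}=L/4$. By Jensen's inequality and $L\ge2$, the conditional mean of $1/(1+N)$ is at least
$$\frac1{1+L/4}\ge\frac4{3L}.$$
The true index is compatible with probability $1-o(1)$. Hence the observer's success probability, averaged over the prior, exceeds $1/L$ for large $T$. It then exceeds $1/L$ under some fixed balanced prior. $\square$

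### A.3 Proof of Lemma 3

In all the instances below, the basis arms have means in $[8d,11d]$ and the other arms have means at most $5.5d$. Thus $H$ depends only on the basis arms. Fix $i$ and let $k=\rho(i)$.

If $k\ge2$, take $u=2(k-1)e_i$. Under $\theta^\rho+u$, arm $i$ is best, and
$$\Delta_j\ge k+j-3\ge\max\{k-1,j-1\}\qquad(2\le j\le d).$$
Since $j\le2(j-1)$, we get $H(\theta^\rho+u)\le2/(k-1)$. Lemma 1 gives $V_{ii}\ge1/(4r(k-1))-\epsilon$ with probability tending to one.

If $k=1$, take $u=-2e_i$. The arm of rank 2 becomes best, with $\Delta_2=1$ and $\Delta_j=j-2$ for $3\le j\le d$. Thus $H(\theta^\rho+u)\le3$, and Lemma 1 gives $V_{ii}\ge1/(6r)-\epsilon$ with probability tending to one.

A small $\epsilon$ and a union bound over $i$ prove the first claim. Summing over $i$ and using $\operatorname{tr}V\le1$ proves the second. $\square$

### A.4 Proof of Lemma 4

Set
$$p=\lfloor d/2\rfloor,\qquad m=\lfloor p/100\rfloor,\qquad\alpha=1/4000,\qquad n=\min\{K,\lfloor2^{c_1d}\rfloor\}.$$
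We choose $c_1\in(0,1)$ small, then $c_0$ small, then $d_0$ large. In particular, we can assume that $m\ge p/200$, that $d\le n\le2^m$, and that
$$\log(2n/d)\ge c_1\kappa/2. \tag{1}$$

**Step 1: a family of unit vectors.** There exist unit vectors $w_1,\dots,w_n\in\mathbb R^p$ such that

- (i) $|\langle w_i,w_j\rangle|\le\alpha^2/8$ for all $i\ne j$;
- (ii) the Gram matrix of any $m$ of them has determinant at least $10^{-m}$.

To see this, draw them independently and uniformly from the sphere. The spherical cap bound [2, Lemma 2.2] gives $\mathbb P(|\langle w_i,w_j\rangle|>t)\le2e^{-pt^2/2}$. For small $c_1$ and large $d$, a union bound shows that (i) fails with probability less than $1/2$.

The Gram determinant of $m$ given vectors is $D_1\cdots D_m$, where $D_k$ is the squared distance from the $k$th vector to the span of its predecessors. These variables are independent, $D_1=1$, and $D_k\sim\mathrm{Beta}\big(\frac{p-k+1}2,\frac{k-1}2\big)$ for $k\ge2$. Hence
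$$\mathbb E D_k^{-m}=\prod_{i=1}^m\frac{p-2i}{p-k+1-2i}\le2^m .$$
By Markov's inequality, the determinant is below $10^{-m}$ with probability at most $5^{-m^2}$. There are at most $n^m\le2^{m^2}$ subsets, so (ii) also fails with probability less than $1/2$.

**Step 2: arms and instances.** Assign to each $i\in[K]$ a vector $v_i$ of the family, using each vector at most $\lceil K/n\rceil\le2K/n$ times. Let
$$a_i=(v_i,\,1,\,i,\,i^2,\dots,i^{d-p-1})\in\mathbb R^d .$$

Given $z$ and $J=(j_1,\dots,j_s)$, let $S=\{z,j_1,\dots,j_s\}$. We use the classical argument for the neighborliness of the moment curve [8]. Let $q_0$ be a polynomial of degree at most $s$ that equals $1$ at $z$ and $0$ on $S\setminus\{z\}$. Put
$$q(t)=q_0(t)-M\prod_{i\in S}(t-i)^2,$$
with $M$ so large that $q(i)\le-d-4/\alpha$ for all $i\in[K]\setminus S$. The degree of $q$ is at most $2s+2\le d-p-1$.

Let $\theta_{z,J}$ be zero in its first $p$ coordinates and hold the coefficients of $q$ in the others. Arm $i$ then has mean $q(i)$, so $z$ is the unique best arm.

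**Step 3: compatibility.** Let $V'$ be the upper-left $p\times p$ block of $V$, and let $B=(I+pV')^{-1}$. Since $\operatorname{tr}V'\le1$, we have $0\prec B\preceq I$ and $\operatorname{tr}B^{-1}\le2p$.

Call a vector $v$ of the family *covered* if $v^\top Bv<\alpha$. Call two vectors $v,v'$ *linked* if $|v^\top Bv'|\ge\alpha/2$. An uncovered vector is linked to itself. Declare $(z,J)$ *compatible* with the pulls if, for every $k\in[s]$, the vector $v_{j_k}$ is covered, or is linked to $v_z$, or is linked to $v_{j_l}$ for some $l\ne k$.

We need two counting facts, which hold for every pull sequence.

*Fewer than $m$ vectors of the family are covered.* Let the columns of $A$ be any $m$ vectors of the family. Write $A=QF$, where $Q$ has orthonormal columns and $F$ is square. By interlacing, $\det(Q^\top BQ)$ is at least the product of the $m$ smallest eigenvalues of $B$. By the AM–GM inequality applied to their reciprocals, this product is at least $(m/(2p))^m$. Property (ii) now gives
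$$\det(A^\top BA)=\det(A^\top A)\det(Q^\top BQ)\ge\Big(\frac m{20p}\Big)^m\ge\alpha^m .$$
By Hadamard's inequality, some diagonal entry of $A^\top BA$ is at least $\alpha$.

*Each $v'$ is linked to at most $8/\alpha^2$ vectors of the family.* Suppose it is linked to $N$ of them. Let $y$ be their sum, with signs chosen so that $\langle y,Bv'\rangle\ge N\alpha/2$. Since $\|Bv'\|\le1$, property (i) gives
$$N^2\alpha^2/4\le\|y\|^2\le N+N^2\alpha^2/8,$$
so $N\le8/\alpha^2$.

**Step 4: proof of (a).** We identify $u\in\mathbb R^p$ with $(u,0)\in\mathbb R^d$. Let $\mathcal U$ consist of the $u$ with $\|u\|\le4/\alpha$ such that, for some $j\in S\setminus\{z\}$,
$$\langle u,v_j\rangle=4\qquad\text{and}\qquad|\langle u,v_i\rangle|\le2\ \text{ for all }i\in S\setminus\{j\}.$$
Under $\theta_{z,J}+u$, arm $j$ has mean $4$. The at most $s$ other arms of $S$ have means at most $3$, and all remaining arms have means at most $-d$. So the best arm is $j\ne z$, and the hardness is at most $s+1\le2s$. By Lemma 1, with probability tending to one,
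$$u^\top V'u\ge\frac1{2rs}\qquad\text{for all }u\in\mathcal U. \tag{2}$$

Suppose $(z,J)$ is not compatible. Then some $v=v_{j_k}$ is uncovered, and is linked neither to $v_z$ nor to any $v_{j_l}$ with $l\ne k$. In particular $j_k\ne z$. The vector $u=4Bv/(v^\top Bv)$ then belongs to $\mathcal U$, and
$$u^\top V'u\le\frac{u^\top B^{-1}u}p=\frac{16}{p\,v^\top Bv}\le\frac{16}{\alpha p}.$$
For small $c_0$ we have $rs\le c_0d<\alpha p/32$, so this contradicts (2). Thus (2) implies compatibility.

**Step 5: proof of (b).** Fix $z$ and the pulls, and draw $j_1,\dots,j_s$ independently and uniformly. Join positions $k\ne l$ by an edge when $v_{j_k}$ and $v_{j_l}$ are linked. In each component that has an edge, two-color a spanning tree and select the smaller color class. The selected positions form a set $D$ with $|D|\le s/2$.

If $(z,J)$ is compatible, then for every $k\notin D$, the vector $v_{j_k}$ is covered or is linked to a member of $\{v_z\}\cup\{v_{j_l}:l\in D\}$. We bound the probability of this event for each fixed set $D$ of size at most $s/2$.

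Condition on $(j_l)_{l\in D}$. By Step 3, and for small $c_0$, the number of vectors that are covered or linked in this way is at most
$$m+(1+s/2)\,8/\alpha^2\le2m.$$
The positions outside $D$ are independent, and each receives such a vector with probability at most $4m/n<1$. A union bound over $D$, the inequality $m\le d/200$, and (1) give
$$\mathbb P(\text{compatible})\le2^s\Big(\frac{4m}n\Big)^{s/2}\le\Big(\frac d{2n}\Big)^{s/2}\le2^{-c_1\kappa s/4}.$$
Taking $c_0\le c_1/4$ completes the proof. $\square$

### A.5 Proof of Lemma 5

We use the Kiefer–Wolfowitz theorem [13]: a finite set $S$ that spans $q$ dimensions supports a design $\lambda$ with $\sigma_\lambda(a)^2\le q$ for all $a\in S$. Fix one such design for each set of arms, and call it the *optimal design* of that set.

**Case $\kappa=\log(2K/d)$.** Let $g=\lceil d/(4^\ell k)\rceil$. Partition the arms into $\lceil K/g\rceil\le2^\kappa4^\ell k$ groups of size at most $g$. The menu consists of the optimal designs of all nonempty unions of at most $k$ groups. The standard bound on partial binomial sums shows that its size is at most
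$$(e\,2^\kappa4^\ell)^k\le2^{5k\ell\kappa}.$$
Any $k$ arms lie in one such union. That union has at most $kg\le k+d4^{-\ell}$ arms, so its optimal design has the required property.

**Case $\kappa=d$.** Let $\lambda_0$ be the optimal design of the full arm set. Then $\sigma_{\lambda_0}$ is a Euclidean norm on the span of the arms, and every arm has norm at most $\sqrt d$. Choose a maximal set $\mathcal N$ of arms whose pairwise distances in this norm exceed $2^{-\ell}\sqrt d$. Comparing volumes gives
$$|\mathcal N|\le(1+2^{\ell+1})^d\le2^{3\ell d}.$$

For each $k$-tuple from $\mathcal N$, with optimal design $\lambda'$, put $\lambda=(\lambda_0+\lambda')/2$ on the menu. This gives at most $2^{3k\ell d}$ designs. Given $S$, use the tuple formed by the nearest points $a'\in\mathcal N$ to the arms $a\in S$. Then
$$\sigma_\lambda(a)\le\sqrt2\,\sigma_{\lambda'}(a')+\sqrt2\,\sigma_{\lambda_0}(a-a')\le\sqrt{2k}+\sqrt{2d\,4^{-\ell}} .$$
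Squaring proves the claim. $\square$

## B Proofs for Main Results

### B.1 Proof of Theorem 1

For the bound on $r_{\rm univ}$, set $b=\log(K/L)$. By Lemma 3, both ratios are at least $(\ln d)/7$. It remains to prove a lower bound of order $d/(1+b/\kappa)$. Let
$$s=1+\Big\lceil\frac{b+2}{c_0\kappa}\Big\rceil .$$
Then $2\le s\le C(1+b/\kappa)$ and $c_0\kappa s\ge b+2$.

If $d<d_0$ or $s>c_0d$, then $d/(1+b/\kappa)$ is bounded by an absolute constant, and the logarithmic bound suffices. Otherwise, use the arm set of Lemma 4. Every $r$-accurate learner with $r\le c_0d/s$ satisfies both conditions of Lemma 2, and so violates the secrecy requirement in question. The optimal ratio is therefore at least $c_0d/s$. $\square$

### B.2 Proof of Theorem 2

We first show that there are rankings $\rho_1,\dots,\rho_d$ with $\rho_z(z)=1$ such that every $Z\subseteq[d]$ of size $L$ satisfies
$$\sum_{i=1}^d\max_{z\in Z}\frac1{\rho_z(i)}\ge c_2L\log(2d/L), \tag{3}$$
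for an absolute constant $c_2>0$. The left side is always at least $L$. We may therefore assume that $D=d/L$ exceeds a large absolute constant.

Choose the rankings independently and uniformly, subject to $\rho_z(z)=1$. Let $n_Z(k)$ be the number of arms that have rank at most $k$ under some $\rho_z$ with $z\in Z$.

Fix $Z$ and an integer $k$ with $13\le k\le\sqrt D/8$. Reveal, one at a time, the $t=L(k-1)$ arms in positions $2,\dots,k$ of these rankings. Each is conditionally uniform on at least $d/2$ arms, so it repeats an earlier arm with conditional probability at most $2k/D$. The probability of at least $t/2$ repetitions is thus at most
$$2^t(2k/D)^{t/2}\le D^{-t/4}\le D^{-3L}.$$

There are at most $(eD)^L\sqrt D<D^{3L}$ pairs $(Z,k)$. Hence some choice of rankings has $n_Z(k)\ge L(k-1)/2$ for all these pairs. For that choice,
$$\sum_{i=1}^d\max_{z\in Z}\frac1{\rho_z(i)}=\sum_{k\ge1}\frac{n_Z(k)}{k(k+1)}\ge\frac L2\sum_{13\le k\le\sqrt D/8}\frac{k-1}{k(k+1)},$$
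which proves (3).

Now take the standard basis as the arm set, with the uniform prior on $\theta^{\rho_1},\dots,\theta^{\rho_d}$. This prior is balanced. Given an $r$-accurate learner, the observer lists every $z$ for which $V_{ii}\ge1/(7r\rho_z(i))$ for all $i$, and guesses uniformly from the list.

By Lemma 3, the list contains the best arm with probability tending to one. If $7r<c_2L\log(2d/L)$, then (3) and $\operatorname{tr}V\le1$ show that the list never has $L$ or more entries. The observer then succeeds with probability at least $(1-o(1))/(L-1)$, which exceeds $1/L$ for large $T$. $\square$

### B.3 Algorithm and Proof of Theorem 3

Both algorithms use the following round. Its inputs are a set $S$ of arms, a design $\lambda$, a budget $n\ge2d^2$, and an integer $1\le k<\min\{|S|,d\}$.

> **Round$(S,\lambda,n,k)$**
> 1. Replace $\lambda$ by a fixed design with the same matrix $V(\lambda)$ and at most $d(d+1)/2+1\le d^2$ support points. One exists by Carathéodory's theorem.
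> 2. In index order, pull each arm $a$ exactly $\lceil n\lambda_a/2\rceil$ times. Spend the rest of the $n$ pulls on $a_1$.
> 3. Estimate the means of the arms in $S$ by least squares, using this round's rewards. Return the $k$ arms with the largest estimates.

The pulls of a round depend only on $\lambda$ and $n$.

Suppose that $S$ contains the best arm and that $\sigma_\lambda(a)^2\le v$ for all $a\in S$. We claim that, conditionally on the past,
$$\mathbb P(\text{the round discards the best arm})\le K\exp\Big(-\frac{n(k+1)}{16\,v\,H(\theta)}\Big). \tag{4}$$

Indeed, the round's design matrix dominates $(n/2)V(\lambda)$. Each estimate is therefore unbiased and Gaussian with variance at most $2v/n$, and a difference of two estimates has variance at most $8v/n$. If the best arm is discarded, then $k$ other arms have estimates at least as large as its own. One of them has gap at least $\Delta_{k+1}$, and $\Delta_{k+1}^2\ge(k+1)/H(\theta)$ because $k+1\le d$. The Gaussian tail bound and a union bound over the arms give (4).

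> **Algorithm 1 (Halving with menus)**
> 1. Let $s=2^R$ be the largest power of two that is at most $\max\{1,\min\{d/2,\ b/(20\kappa)\}\}$.
> 2. Run a round on all arms, with their optimal design and budget $\lfloor T/2\rfloor$. Keep $s$ arms.
> 3. For $\ell=1,\dots,R$, let $k=s2^{1-\ell}$ be the number of survivors. Choose a design for them from the menu of Lemma 5 with parameters $(k,\ell)$. Run a round with budget $T_\ell=\lfloor\frac T4(2^{-\ell}+1/R)\rfloor$, and keep $k/2$ arms.
> 4. Spend any remaining pulls on $a_1$, and output the last survivor.

The budgets sum to at most $T$. Since $T\ge16d^3$, each is at least $2d^2$, and each is at least half of its value before rounding.

**Leakage.** If $s=1$, there is only one pull sequence. Otherwise, the sequence is determined by the $R$ menu choices, so the logarithm of the number of sequences is at most
$$\sum_{\ell\ge1}5\,s2^{1-\ell}\,\ell\,\kappa=20s\kappa\le b .$$
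This also bounds $I(\theta;X^T)$.

Under a balanced prior, the best observer succeeds with probability
$$\sum_x\max_i\mathbb P(i^*=i,\ X^T=x)\le2^b/K,$$
where $x$ ranges over the possible pull sequences. For $b=\log(K/L)$, the right side equals $1/L$.

**Accuracy.** Write $H=H(\theta)$. By (4) with $v=d$, the first round has exponent at least $Ts/(64dH)$. In round $\ell$ we apply (4) with $v=4(k+d4^{-\ell})$ and $k/2$ arms kept. The exponent is at least
$$\frac{T_\ell}{128\,(1+d4^{-\ell}/k)\,H}\ \ge\ \frac T{1024H}\cdot\frac{2^{-\ell}+1/R}{(d/s)2^{-\ell}+1}\ \ge\ \frac T{1024\,\max\{R,d/s\}\,H}.$$
There are $R+1\le\log d$ rounds. The choice of $s$ gives $d/s\le C\big(1+d/(1+b/\kappa)\big)$. A union bound over the rounds completes the proof. $\square$

### B.4 Algorithm and Proof of Theorem 4

Let $s=2^R$ be the largest power of two that is at most $d/L$, so that $2\le s\le d/2$. The *base routine* has two parts. Its opening round is step 2 of Algorithm 1, and these pulls are deterministic. Its *block* consists of $R$ halving rounds, each using the optimal design of the current survivors and the budget $n=\lfloor T/(4LR)\rfloor$. Since $LR\le d$, we have $n\ge T/(8LR)\ge2d^2$.

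> **Algorithm 2 (Halving among correlated decoys)**
> 1. Draw a multiset of $2L-1$ labels from $[K]$, uniformly among all such multisets.
> 2. For each label $i$ in it, independently draw an instance from the prior conditioned on $i^*=i$. Simulate the whole base routine on that instance, and record the pulls of its block.
> 3. Run the real opening round.
> 4. Execute the real block and the $2L-1$ recorded blocks in uniformly random order. Ignore the rewards of the recorded blocks.
> 5. Spend any remaining pulls on $a_1$, and output the survivor of the real block.

The blocks use $2LRn\le T/2$ pulls in total, so the budget is respected.

**Accuracy.** The decoys do not affect the real run. By (4), the opening round has exponent at least
$$\frac{Ts}{64dH}\ge\frac T{128LH}.$$
In a halving round with $k$ survivors we may take $v=k$, so the exponent is at least
$$\frac n{32H}\ge\frac T{256LRH}.$$
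Since $1\le R\le\log(d/L)$ and $R+1\le\log d$, a union bound gives the stated error probability.

**Security.** Give the real block the label $i^*(\theta)$, and reveal the labels of all blocks to the observer. This can only help him.

Conditionally on the ordered labels and on the position of the real block, the blocks are independent. The law of each block depends only on its label, and it is the same for real and simulated blocks. The pulls therefore carry no information about $i^*$ beyond the ordered labels.

Let $Z$ be the multiset of all $2L$ labels. Given $(i^*,Z)$, the ordered labels are a uniformly random arrangement of $Z$. An optimal observer thus needs only $Z$.

The decoy multiset is uniform and independent of $i^*$, and it is determined by the pair $(i^*,Z)$. So for every arm $i$ and every multiset $\zeta$ of size $2L$,
$$\mathbb P(i^*=i,\ Z=\zeta)\le\frac1K\binom{K+2L-2}{2L-1}^{-1}.$$
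There are $\binom{K+2L-1}{2L}$ such multisets. Using $K\ge d\ge2L$, the observer's success probability is at most
$$\sum_\zeta\max_i\mathbb P(i^*=i,\ Z=\zeta)\le\frac{K+2L-1}{2LK}\le\frac1{2L}+\frac1K\le\frac1L.\qquad\square$$
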